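# The Power of Constraint Propagation in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of primitive constraints defines, through the limit of its chaotic iterations, a map on domains. We ask which propagators arise in this way when the domains are intervals and the iteration may take arbitrarily long. For linear constraints on real and 0/1 variables, together with one primitive $y=\varphi(x)$, we prove a dichotomy. If $\varphi$ is monotone and piecewise linear, then detecting the failure of AllDifferent on $n$ variables requires size $2^{n^{1/3-o(1)}}$, even when arbitrary convex constraints of bounded arity are added. For every other continuous, piecewise smooth $\varphi$, networks of polynomial size achieve domain consistency for every constraint in NP. So do linear inequalities on integers. This refutes a conjecture of Bessiere, Katsirelos, Narodytska and Walsh, while establishing its intended conclusion for convex constraints.

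*Keywords:* constraint propagation, chaotic iteration, decomposition, monotone complexity.

## 1 Introduction

### 1.1 Motivation

Apt [3] identified the outcome of constraint propagation with the limit of a chaotic iteration. This limit is independent of the schedule, and it exists even if the iteration never stabilizes. So every network of primitive constraints defines a propagator, and one can ask which propagators are defined by small networks.

In constraint programming this is the question of which global constraints can be *decomposed* into primitive ones without loss of pruning. The test case is AllDifferent, for which Régin [19] achieved domain consistency by a matching algorithm. Bessiere, Katsirelos, Narodytska and Walsh [7] proved that over explicitly listed domains decompositions are equivalent to monotone Boolean circuits. Hence AllDifferent has no such decomposition of polynomial size.

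Solvers, however, also work with large domains represented by their bounds. It is conjectured in [7, Section 6] that decompositions over such domains are equivalent to monotone arithmetic circuits, and hence that they do not help with AllDifferent either.

We show that the answer depends sharply on the primitives.

- With linear inequalities on integers, every constraint in NP has a decomposition of polynomial size. In particular AllDifferent has one, so the conjecture is false.
- The same holds for linear constraints on real and 0/1 variables together with $y=\varphi(x)$, for any continuous, piecewise smooth $\varphi$ other than a monotone piecewise linear one.
- Linear constraints, convex constraints of bounded arity, small discrete domains and monotone piecewise linear functions, all taken together, need size $2^{n^{1/3-o(1)}}$ merely to detect that AllDifferent has no solution. Neither the coefficients nor the number of steps is restricted.

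For instance, polynomially many constraints $y\ge x^2$ do not enable a linear network of polynomial size to detect this failure, whereas a single constraint $y\le x^2$ does.

The lower bound is the main difficulty. The approximation method for monotone circuits incurs a small error at each step, and here the number of steps is not bounded by any function of the size. Nor can one pass directly to a fixpoint of the approximated system, because there are many fixpoints and a small error can lead to the wrong one. We show that convexity makes the errors correct themselves. If the approximation is sound on most perfect matchings, then considering unions of two matchings shows that it is sound on even more of them.

Section 2 proves the lower bound for monotonic functions on a product of intervals, without reference to constraints. Section 3 applies it to networks and constructs the decompositions. Earlier work, including the sources of the tools we use, is discussed in Section 4.

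### 1.2 Preliminaries

**Definition 1.** A *network* consists of finitely many real variables, each with a compact interval as its initial domain, and finitely many constraints. A constraint on $k$ different variables is a closed subset of $\mathbb R^k$.

- The *size* of a network is the number of variables plus the number of their occurrences in constraints.
- A *box* assigns to each variable $x$ a closed subinterval $[l_x,u_x]$ of its initial domain. It is *empty* if one of these intervals is, and we identify all empty boxes.
- The *reduction function* of a constraint $C$ shrinks the intervals of its variables to the smallest ones that contain all solutions of $C$ in the box.
- A box is *stable* if it is a fixpoint of all reduction functions. □

So a nonempty box is stable iff, for every constraint $C$, each bound of each variable of $C$ is *attained* by a solution of $C$ in the box. These are the functions of Benhamou and Older [6] in exact arithmetic.

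An *integer variable* is one that carries the unary constraint $x\in\mathbb Z$. If its initial domain is $[0,1]$, it is a *0/1 variable*. For linear constraints on integers we thus get the usual propagation of bounds with rounding. For clauses, written as inequalities on 0/1 variables, we get unit propagation.

A *chaotic iteration* starts with the initial domains and applies each reduction function infinitely often. Its *limit* is the intersection of the resulting boxes. We shall use only the following standard description of it.

**Note 1 (Limit).** *The limit of every chaotic iteration is the greatest stable box.*

**Proof.** The reduction functions are monotonic, so the limit contains every stable box. Suppose the limit is nonempty, and fix a constraint $C$ and a bound of one of its variables. After each application of the function of $C$, this bound is attained by a solution of $C$ in the current box. An accumulation point of these solutions belongs to $C$ and to the limit, and attains the corresponding bound of the limit. □

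A *global constraint* is a set $C\subseteq[1..d]^n$. Put $E:=[1..n]\times[1..d]$ and identify a tuple $x$ with the set $\{(i,x_i)\mid i\in[1..n]\}$. The current domains of the $n$ variables are then described by a set $G\subseteq E$.

**Definition 2.** Let $\mathcal N$ be a network that contains a 0/1 variable $b_e$ for each $e\in E$. Let $\mathcal N[G]$ result from it by setting the domain of $b_e$ to $\{0\}$ for all $e\notin G$.

- $\mathcal N$ *checks* $C$ if, for all $G$, the limit of $\mathcal N[G]$ is nonempty iff $G$ contains a tuple of $C$.
- $\mathcal N$ *decomposes* $C$ if moreover, in a nonempty limit, $b_e$ retains the value 1 iff $e$ belongs to a tuple of $C$ contained in $G$. □

Thus a decomposition achieves domain consistency. The constraint $\mathrm{AllDifferent}_n$ consists of the permutations of $[1..n]$. For $d=n$ we call the subsets of $E$ *graphs*, and view them as bipartite graphs on $n$ rows and $n$ columns. The tuples of $\mathrm{AllDifferent}_n$ are the perfect matchings, called below just *matchings*. Logarithms are to base 2.

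## 2 Chaotic Iterations of Piecewise Convex Functions

### 2.1 Systems

We order $[0,1]^N$ componentwise. A *grid* divides, for each coordinate $s$, the interval $[0,1]$ into finitely many intervals $[0,c_1],(c_1,c_2],\dots,(c_{m-1},1]$, where $c_1=0$ is allowed. Their right endpoints are the *thresholds* of $s$. A *cell* is a product of such intervals, one for each coordinate.

**Definition 3.** A *system* of fan-in $K$ consists of a grid and of functions $g_1,\dots,g_N:[0,1]^N\to[0,\infty]$. Each $g_s$ is monotonic, lower semicontinuous and convex on every cell, and depends on at most $K$ coordinates. Among the coordinates there is one for each edge $e\in E$, and $g_e=0$.

- The *size* $M$ of the system is the total number of thresholds. So $M\ge N\ge n^2$.
- For a graph $G$, we obtain $g^G$ from $g=(g_1,\dots,g_N)$ by replacing $g_e$ with the constant 1 for all $e\notin G$.
- A *solution for $G$* is a vector $v\in[0,1]^N$ with $g^G(v)\le v$.
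- The system *recognizes matchings* if a solution for $G$ exists exactly when $G$ contains a matching. □

The solutions are the common fixpoints of the inflationary updates $v_s:=\max(v_s,g^G_s(v))$. A solution for $G$ is also a solution for every graph that contains $G$.

**Example 1.** Take a single coordinate and $g(v):=\max(0,2v-\frac12)$. The solutions form the interval $[0,\frac12]$. An iteration that is pushed above $\frac12$, however slightly, eventually leaves $[0,1]$. So errors need not fade, even for a convex function. □

The following lemma turns this instability to our advantage. It is the only place where convexity is used.

**Lemma 1 (Extrapolation).** *Let $u$ and $v$ be solutions for $G$, and let $c_i$ be the least threshold of $i$ with $v_i\le c_i$. Let $a\in[0,1]^N$ satisfy $a\le u$ and $a\le c$. Suppose that $I:=\{i\mid a_i>v_i\}$ is nonempty and that $g_i^G(a)>a_i$ for all $i\in I$. If $s\in I$ maximizes*
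$$\frac{a_s-v_s}{c_s-v_s},$$
*then $u_s>c_s$.*

**Proof.** Put $L:=(c_s-v_s)/(a_s-v_s)\ge1$. For $\lambda\in[0,L]$ define
$$z_i(\lambda):=\begin{cases}v_i+\lambda(a_i-v_i)&\text{if }i\in I,\\ a_i&\text{otherwise.}\end{cases}$$
By the choice of $s$ we have $z_i(\lambda)\in[v_i,c_i]$ for $i\in I$, so all the points $z(\lambda)$ lie in one cell. Hence for $i\in I$ the function $g_i^G(z(\lambda))-z_i(\lambda)$ is convex. It is at most 0 at $\lambda=0$, since $z(0)\le v$. It is positive at $\lambda=1$, since $z(1)=a$. So it is positive on $[1,L]$.

Let $\lambda:=\min_{i\in I}(u_i-v_i)/(a_i-v_i)$. Then $\lambda\ge1$, and if $u_s\le c_s$ then $\lambda\le L$. In that case $z(\lambda)\le u$, with equality in some coordinate $i\in I$. This gives the contradiction
$$u_i\ge g_i^G(u)\ge g_i^G(z(\lambda))>z_i(\lambda)=u_i.\qquad\square$$

### 2.2 Approximating Functions on Graphs

Let $Z$ be a uniformly random subset of the $2n$ vertices, and let $X$ be the graph of all edges with an endpoint in $Z$. If $|Z|<n$, then $X$ contains no matching. This happens with probability at least $1/4$.

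We use one external result, the robust sunflower lemma of Alweiss, Lovett, Wu and Zhang [2] in the form due to Rao [17]; see also [9, Lemma 1].

> There is a constant $c_0\ge1$ such that, for $0<\varepsilon\le1/2$, every family of at least $(c_0\log(m/\varepsilon))^m$ sets of size $m$ has a subfamily $\mathcal S$ with $|\mathcal S|\ge2$ and the following property. With probability at least $1-\varepsilon$, a uniformly random subset of the ground set contains $S\setminus\bigcap\mathcal S$ for some $S\in\mathcal S$.

Fix $n\ge2$ and positive integers $w\le W$. For a sufficiently large absolute constant $c_1$ put
$$B:=n^{3W},\qquad r:=c_1W^3\log^2n .$$
There are at most $B$ graphs with at most $W$ edges. We call a graph *small* if it has at most $w$ edges. A family of nonempty graphs is *sparse* if, for each $\ell$, at most $r^\ell$ of its members have exactly $\ell$ edges.

**Lemma 2 (Cover).** *Let $\mathcal F$ be a family of graphs with at most $W$ edges each. Suppose that with probability greater than $B^{-2}$ the graph $X$ contains no member of $\mathcal F$. Then there is a sparse family $\mathcal G$ of subgraphs of members of $\mathcal F$ such that every member of $\mathcal F$ contains a member of $\mathcal G$.*

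**Proof.** Consider more than $r^\ell$ graphs with $\ell$ edges each, where $1\le\ell\le W$. We first find among them a subfamily $\mathcal S$ of at least two graphs, with a common subgraph $D$, such that
$$\Pr[D\subseteq X\text{ and }X\text{ contains no member of }\mathcal S]\le B^{-3}.\tag{1}$$

Colour the rows at random with $\ell$ colours, and the columns with $\ell$ other colours. The non-isolated vertices of a given graph receive distinct colours with probability at least $(\ell!/\ell^\ell)^2\ge9^{-\ell}$. In that case call the set of colour pairs of its edges its *pattern*. There are at most $\binom{\ell^2}{\ell}\le(3\ell)^\ell$ patterns. So under some colouring more than $(r/(27\ell))^\ell$ of the graphs have the same pattern.

These graphs have the same number $m\le2\ell$ of non-isolated vertices. In each of them two such vertices are adjacent iff their colours form a pair of the pattern. Hence the graphs are determined by their sets of non-isolated vertices, and they agree on common vertices.

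For large $c_1$ we have $r/(27\ell)\ge(c_0\log(2WB^3))^2$. So the sunflower lemma applies to these vertex sets with $\varepsilon=B^{-3}$. Let $\mathcal S$ be the resulting subfamily of graphs and $D$ the subgraph induced on their common vertices. If $D\subseteq X$ and $Z$ contains the remaining vertices of a member of $\mathcal S$, then $X$ contains that member. This proves (1).

Now start with $\mathcal F$. As long as more than $r^\ell$ members have $\ell$ edges for some $\ell\ge1$, replace such a subfamily $\mathcal S$ by $D$. The family shrinks each time, so there are at most $B$ replacements. By (1), the probability that $X$ contains no member remains positive. Hence the empty graph never becomes a member, and the final family is sparse. □

Let $\Lambda$ be a finite linear order. A function $f$ from graphs to $\Lambda$ has *width $W$* if for all $G$
$$f(G)=\min\{f(D)\mid D\subseteq G,\ |D|\le W\}.$$
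Such a function is *antitone*: adding edges does not increase it.

A random graph $H$ is *$p$-spread over $V$* if it always contains $V$, and $\Pr[D\subseteq H]\le p^{|D|}$ for every graph $D$ with $D\cap V=\emptyset$.

**Lemma 3 (Approximation).** *Suppose that $r\le n/108$. With each function $f$ of width $W$ one can associate a function $f^*$ of width $w$, also with values in $\Lambda$, so that the following holds.*

*(i) If $f_1\le f_2$, then $f_1^*\le f_2^*$.*

*(ii) $\Pr[f^*(X)<f(X)]\le1/B$.*

*(iii) If $H$ is $(12/n)$-spread over $V$ and $|V|\le w/2$, then*
$$\Pr[f^*(H)\ne f^*(V)]\le1/8\qquad\text{and}\qquad\Pr[f^*(H)>f(H)]\le2^{-w}.$$

**Proof.** Call an antitone function $h$ *closed* if for every small $V$
$$\Pr[V\subseteq X\text{ and }h(X)=h(V)]>B^{-2}.$$
Constant functions are closed, since $\Pr[V\subseteq X]\ge2^{-w}$. The maximum of two closed functions is closed. So there is a greatest closed function $f^\circ\le f$. Put
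$$f^*(G):=\min\{f^\circ(V)\mid V\subseteq G,\ V\text{ small}\}.$$
Then $f^*\ge f^\circ$, with equality on small graphs, and (i) holds.

*(ii)* We compute $f^\circ$ by successive lowering, starting with $h:=f$. If $h$ is not closed, there are a small $V$ and a value $\theta<h(V)$ in $\Lambda$ with
$$\Pr[V\subseteq X\text{ and }h(X)>\theta]\le B^{-2}.$$
Choose such a pair with the least $\theta$, and replace $h(G)$ by $\min(h(G),\theta)$ for all $G\supseteq V$. Every closed $h'\le h$ satisfies $h'(V)\le\theta$, so it remains below $h$.

This step creates no eligible pair with a smaller $\theta$. Hence the chosen values do not decrease, and each $V$ is chosen at most once. After at most $B$ steps we therefore reach $f^\circ$. Each step changes $h(X)$ with probability at most $B^{-2}$, which proves (ii). The construction also shows that $f^\circ$ has width $W$.

*(iii)* For a small graph $V'$ consider the family
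$$\{D\setminus V'\mid |D|\le W,\ f^\circ(D)<f^\circ(V')\}.$$
Since $f^\circ$ is closed, the Cover Lemma 2 applies to it. We get a sparse family $\mathcal G_{V'}$ whose members share no edge with $V'$. If $G\supseteq V'$ contains no member of $\mathcal G_{V'}$, then
$$f^\circ(G)\ge f^\circ(V')=f^*(V')\ge f^*(G)\ge f^\circ(G),$$
and consequently
$$f^*(G)=f^*(V')\le f(G).\tag{2}$$

We have $12r/n\le1/9$. So $H$ contains a member of $\mathcal G_V$ with probability at most $\sum_{\ell\ge1}9^{-\ell}=1/8$. This gives the first bound.

Suppose next that $f^*(H)>f(H)$. By (2), $H$ contains a member of $\mathcal G_{V'}$ for every small $V'\subseteq H$. We can therefore choose inside $H$ graphs
$$D_1\in\mathcal G_V,\quad D_2\in\mathcal G_{V\cup D_1},\quad D_3\in\mathcal G_{V\cup D_1\cup D_2},\ \dots$$
until their union with $V$ is no longer small. Together they have some number $\ell>w/2$ of edges, all distinct and outside $V$. For a given $\ell$ there are at most $2^{\ell-1}r^\ell$ such sequences. So the probability in question is at most $\sum_{\ell>w/2}2^{\ell-1}9^{-\ell}\le2^{-w}$. □

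### 2.3 Spread Sets of Matchings

Let $n>6$, and let $\mu$ be the uniform probability measure on matchings. For a set $R$ of matchings and a graph $V$ put $R_V:=\{\pi\in R\mid V\subseteq\pi\}$. A random matching contains $\ell\le n$ given edges with probability at most $(n-\ell)!/n!\le(3/n)^\ell$. In particular, it is $(12/n)$-spread over the empty graph.

We say that $V$ is a *core* of a nonempty set $P$ of matchings if a uniformly random member of $P$ is $(6/n)$-spread over $V$. A core of $P$ contains every edge that is common to all members of $P$.

**Note 2 (Core).** *If $\mu(R)\ge2^{-i}$, then there is a graph $V$ with $|V|\le i$ such that $\mu(R_V)\ge n^{-i}$ and $V$ is a core of $R_V$.*

**Proof.** Choose $V$ that maximizes $\mu(R_V)(n/6)^{|V|}$. Comparison with the supersets of $V$ shows that $V$ is a core of $R_V$. Comparison with the empty graph gives
$$2^{-i}(6/n)^{|V|}\le\mu(R_V)\le(3/n)^{|V|},$$
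which implies both bounds. □

Fix a positive integer $j$. A *piece* is a set of matchings of measure at least $n^{-j}$ that has a core with at most $j$ edges.

**Lemma 4 (Cleaning).** *Let $U_1,\dots,U_M$ be sets of matchings, where $2M\le2^j$. There is a set $Y$ with $\mu(Y)\ge1/2$ such that each $Y\cap U_i$ is a union of pieces.*

**Proof.** Let $Y$ initially consist of all matchings. As long as some $\pi\in Y\cap U_i$ belongs to no piece contained in $Y\cap U_i$, delete $\pi$ from $Y$ and charge it to $i$.

The set of matchings charged to $i$ contains no piece. Indeed, when the first member of such a piece was deleted, the whole piece was still inside $Y\cap U_i$. By the Core Note 2 this set has measure less than $2^{-j}$. So the total measure deleted is less than $1/2$. □

### 2.4 Approximate Iterations

We now iterate a system on all graphs simultaneously, and approximate the result after every round.

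**Theorem 1 (Lower Bound).** *If a system of size $M$ and fan-in $K$ recognizes matchings, then*
$$\log M=\Omega\!\left(\frac{n^{1/3}}{K\log^{5/3}n}\right).$$

**Proof.** Put
$$j:=\lceil\log 2M\rceil,\qquad w:=10j\lceil\log n\rceil,\qquad W:=Kw,\qquad\delta:=n^{-j}/8 .$$
Then $r=O(K^3\log^3M\log^5n)$, so the theorem holds if $r>n/108$. We assume that $r\le n/108$ and derive a contradiction. In particular $n\ge108$, and
$$M2^{-w}\le\delta\le\frac18,\qquad\frac{\delta}{Mn^{3j}}\ge n^{-5j}\ge2^{-w/2},\qquad\frac MB<\frac14.\tag{3}$$

If $G$ contains no matching, the function $\max_s(g^G_s(v)-v_s)$ is positive and lower semicontinuous on $[0,1]^N$. So there is $\eta>0$, with $1/\eta$ an integer, such that
$$\max_s\,(g^G_s(v)-v_s)>\eta\quad\text{for all such }G\text{ and all }v\in[0,1]^N.\tag{4}$$
The value of $\eta$ will not enter any estimate.

Let $\Lambda:=\{0,\eta,2\eta,\dots,2\}$. For $z>0$ let $\rho(z)$ be the largest element of $\Lambda$ strictly below $z$, and put $\rho(0):=0$. Extend $g^G$ to $[0,2]^N$ by replacing arguments greater than 1 with 1. Define functions on graphs by $a^0_s:=0$ and, for $t\ge1$,
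$$f^t_s(G):=\rho\big(g_s^G(a^{t-1}(G))\big),\qquad a^t_s:=(f^t_s)^*.$$

This is legitimate, because $f^t_s$ has width $W$. For an edge coordinate this is clear. Otherwise each of the at most $K$ relevant values $a_i^{t-1}(G)$ is attained on a small subgraph of $G$, and we take the union of these subgraphs.

By induction and the Approximation Lemma 3(i) we have $a^{t-1}\le a^t$. As $\Lambda$ is finite, the sequence eventually stabilizes.

Call a graph $H$ *regular at $t$* if $a^t(H)\le f^t(H)$. By (3), a random graph as in Lemma 3(iii) fails to be regular at a given $t$ with probability at most $\delta$.

For each matching $\pi$ fix a solution $v(\pi)$. For each threshold $c$ of each coordinate $s$ put
$$U_{s,c}:=\{\pi\mid v_s(\pi)\le c\}.$$
Apply the Cleaning Lemma 4 to these $M$ sets to obtain $Y$, and let
$$\mathit{Bad}_t:=\{\pi\in Y\mid a^t(\pi)\not\le v(\pi)\}.$$
Clearly $\mathit{Bad}_0=\emptyset$. In the following three claims $t\ge1$.

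**Claim 1.** *If $\mu(\mathit{Bad}_{t-1})\le\delta$, then $\mu(\mathit{Bad}_t)\le2\delta$.*

*Proof.* If $\pi\in Y\setminus\mathit{Bad}_{t-1}$ is regular at $t$, then
$$a^t(\pi)\le g^\pi(a^{t-1}(\pi))\le g^\pi(v(\pi))\le v(\pi).$$
The matchings that are not regular at $t$ have measure at most $\delta$. □

**Claim 2.** *If $\mu(\mathit{Bad}_t)\le2\delta$, then $a^t_s(\pi)\le c$ for all $\pi\in Y\cap U_{s,c}$.*

*Proof.* Take a piece $P$ with $\pi\in P\subseteq Y\cap U_{s,c}$, and let $V$ be its core. Since $2\delta\le\mu(P)/4$, at most a quarter of $P$ lies in $\mathit{Bad}_t$. By Lemma 3(iii), at most an eighth of the members $\pi'$ of $P$ have $a_s^t(\pi')\ne a_s^t(V)$. For any of the remaining members $\pi'$,
$$a^t_s(\pi)\le a^t_s(V)=a^t_s(\pi')\le v_s(\pi')\le c.\qquad\square$$

The next claim is the self-correction step. It undoes the loss incurred in Claim 1.

**Claim 3.** *If $\mu(\mathit{Bad}_t)\le2\delta$, then $\mu(\mathit{Bad}_t)\le\delta$.*

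*Proof.* Suppose that $\delta<\mu(\mathit{Bad}_t)\le2\delta$. For $\pi\in\mathit{Bad}_t$ let $c_i(\pi)$ be the least threshold of $i$ with $v_i(\pi)\le c_i(\pi)$. By Claim 2, $a^t(\pi)\le c(\pi)$. Among the coordinates with $a^t_s(\pi)>v_s(\pi)$ choose one that maximizes
$$\frac{a^t_s(\pi)-v_s(\pi)}{c_s(\pi)-v_s(\pi)}.\tag{5}$$
Put $c:=c_s(\pi)$. Choose a piece inside $Y\cap U_{s,c}$ that contains $\pi$, and let $V_0$ be its core.

There are at most $Mn^{3j}$ possible triples $(s,c,V_0)$. By (3), one of them is shared by a set $R\subseteq\mathit{Bad}_t$ with $\mu(R)\ge2^{-w/2}$. Fix this triple and a piece $P\subseteq Y\cap U_{s,c}$ with core $V_0$. By the Core Note 2 there is a graph $V$ with $|V|\le w/2$ that is a core of $R_V$. All members of $R$ contain $V_0$, so $V_0\subseteq V$.

Draw $\pi\in R_V$ and $\pi'\in P$ uniformly and independently, and put $H:=\pi\cup\pi'$. If $D\cap V=\emptyset$, then summing over the ways of dividing $D$ between $\pi$ and $\pi'$ gives
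$$\Pr[D\subseteq H]\le2^{|D|}(6/n)^{|D|}.$$
So $H$ is $(12/n)$-spread over $V$. Hence with probability at least $1-\frac14-\frac18-\delta>0$ the following three statements hold:

- $\pi'\notin\mathit{Bad}_t$;
- $a^t_s(H)=a^t_s(V)$;
- $H$ is regular at $t$.

Fix such $\pi$ and $\pi'$. We verify the assumptions of the Extrapolation Lemma 1 for the graph $H$ and
$$a:=a^t(H),\qquad v:=v(\pi),\qquad u:=v(\pi').$$

Both $u$ and $v$ are solutions for $H$. Since $a^t$ is antitone, $a\le a^t(\pi')\le u$ and $a\le a^t(\pi)\le c(\pi)$.

From $V\subseteq\pi\subseteq H$ and $a_s^t(H)=a_s^t(V)$ we get $a_s=a^t_s(\pi)$. So $s$ still maximizes (5) when $a^t(\pi)$ is replaced by $a$.

Finally, if $a_i>v_i$, then $0<a_i\le f_i^t(H)$ by regularity. By the definition of $\rho$,
$$a_i<g_i^H(a^{t-1}(H))\le g_i^H(a).$$

The lemma now yields $v_s(\pi')>c$. This contradicts $\pi'\in U_{s,c}$. □

By Claims 1 and 3, $\mu(\mathit{Bad}_t)\le\delta$ for all $t$. Choose $t\ge1$ with $a^t=a^{t-1}$.

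Since $\mu(Y)\ge1/2$, Lemma 3(iii) gives for each $s$ a matching $\pi\in Y$ with $a^t_s(\pi)=a^t_s(\emptyset)$. Claim 2 with $c=1$ shows that this value is at most 1. So $a^t(G)\in[0,1]^N$ for all $G$.

By Lemma 3(ii), with probability at least $1/4-M/B>0$ the graph $X$ contains no matching and
$$a^t_s(X)\ge\rho\big(g_s^X(a^t(X))\big)\quad\text{for all }s.$$
Since $a_s^t(X)+\eta\in\Lambda$, this implies $g_s^X(a^t(X))\le a^t_s(X)+\eta$ for all $s$. This contradicts (4). □

## 3 Constraint Propagation

We first describe the networks to which the Lower Bound Theorem 1 applies. Then we show how little has to be added to make every decomposition possible.

### 3.1 Tame Networks

**Definition 4.** Let $k\ge3$. A network is *$k$-tame* if each of its constraints is of one of the following kinds:

(a) a linear equality or non-strict inequality, with arbitrary real coefficients and any number of variables;

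(b) a closed convex constraint on at most $k$ variables;

(c) a unary constraint that, within the initial domain, is a finite union of closed intervals, single points included;

(d) a constraint $y=\varphi(x)$, where $\varphi:\mathbb R\to\mathbb R$ is continuous, piecewise linear and *monotone*, that is, nondecreasing or nonincreasing.

Its *weight* is its size plus the total number of intervals in (c) and of linear pieces in (d). □

**Theorem 2 (Tame Networks).** *Every $k$-tame network that checks $\mathrm{AllDifferent}_n$ has weight*
$$2^{\Omega(n^{1/3}/(k\log^{5/3}n))}.$$

**Proof.** By the Limit Note 1, only the existence of a nonempty stable box matters. We express it by a system.

First replace each long linear constraint by a chain of constraints on at most three variables. To this end introduce variables, with sufficiently large domains, for the partial sums. A nonempty stable box of the old network extends to one of the new network: give each partial sum its range over the solutions of the constraint in the box. Conversely, in a nonempty stable box every value of a variable of a convex constraint is attained, because both bounds are. So every value extends along the chain to a solution of the original constraint. Hence (a) reduces to (b).

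Rescale the variables other than the $b_e$ so that all domains lie in $[0,1]$. Describe a box by the coordinates $l_x$ and $1-u_x$, and add a coordinate $v_e$ for each edge. The nonempty stable boxes of $\mathcal N[G]$ are characterized by the following rules, with $v_e=1$ for $e\notin G$ and $v_e=0$ otherwise. Each rule says that a coordinate is at least some function of the coordinates. For the constraints we give the rules for the lower bounds; those for the upper bounds are symmetric. The minimum of the empty set is $\infty$.

- *Domains.* Each coordinate is at least the constant given by the initial domain, and $1-u_{b_e}\ge v_e$.
- *Nonemptiness.* The coordinate $l_x$ is at least the function that equals 0 if $l_x\le u_x$ and $\infty$ otherwise. This function is convex.
- *Kind (b).* The coordinate $l_x$ is at least the least value of $x$ in a solution of $C$ in the box. This function is convex, because a convex combination of solutions in two boxes is a solution in the corresponding combination of the boxes. It is lower semicontinuous by compactness.
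- *Kind (c).* Restrict $C$ to the initial domain and require $l_x\ge\min\{z\in C\mid z\ge l_x\}$.
- *Kind (d).* For nondecreasing $\varphi$, stability means $\varphi(l_x)=l_y$ and $\varphi(u_x)=u_y$. The first equation amounts to
$$l_y\ge\max(0,\varphi(l_x)),\qquad l_x\ge\min\{z\in[0,1]\mid\varphi(z)\ge l_y\}.$$
For nonincreasing $\varphi$, exchange the roles of the two bounds of $y$.

All these functions are monotonic and lower semicontinuous. Those for (c) and (d) have one argument. Place thresholds at their breakpoints. Being left continuous, they are then affine or identically $\infty$ on every interval of the grid.

Give each rule a fresh coordinate that carries its function. Let each original coordinate carry the maximum of the coordinates of its rules, computed by binary maxima on further fresh coordinates. We obtain a system that recognizes matchings. It has fan-in $2k$ and size linear in the weight, so the Lower Bound Theorem 1 applies. □

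The limit of propagation on linear constraints over the reals can be computed by linear programming [4, 8]. Linear programming also decides $\mathrm{AllDifferent}_n$, using just the equations $\sum_jb_{ij}=1$ and $\sum_ib_{ij}=1$. Theorem 2 shows that no linear reformulation of polynomial size lets propagation do the same.

### 3.2 Counters

For the positive results we make the lower bound of one variable run through all truth assignments. It will come to rest only at a satisfying one.

The *corner* of a nonempty box is the point at which each $b_e$ takes its upper bound and every other variable its lower bound. A constraint is *directed* if within the initial domains it has the form $x\ge\psi$, where $x$ is not one of the $b_e$ and $\psi$ is a function of other variables. We require $\psi$ to be nonincreasing in the $b_e$ and nondecreasing in the rest.

**Note 3 (Corner).** *The corner of a nonempty stable box satisfies all unary and all directed constraints.*

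**Proof.** The unary case is immediate. For $x\ge\psi$, the bound $l_x$ is attained by a solution in the box. The value of $\psi$ at this solution is at least its value at the corner. □

**Definition 5.** A *counter of length $m$* is a network of unary and directed constraints on variables $t,o,y_1,\dots,y_L$, where $o$ may coincide with $t$. It comes with numbers $\theta$ and $T$ and with affine forms $p_i^+,p_i^-$ in $y$, for $i\in[0..m]$, such that:

1. there is an affine form $A$, in which every $y_i$ has a positive coefficient, such that $o=A(y)$ in every solution;
2. in every solution $0\le p_i^\pm\le T$, $\ p_i^+p_i^-=0$ and $t\le\theta+T$, and moreover $p_0^+>0$ iff $t>\theta$;
3. for all signs $\sigma_0,\dots,\sigma_m$ there is a solution in which $p_i^{\sigma_i}\ge1$ for all $i$. □

The forms $p_i^\pm$ play the role of literals. The first condition will allow us to make any linear inequality in $y$ directed.

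Let $\Phi$ be a formula in conjunctive normal form whose variables include $\xi_e$ for all $e\in E$. We say that $\Phi$ *describes* $C$ if the tuples of $C$ are exactly the sets $\{e\mid\xi_e=1\}$ given by the models of $\Phi$. Write $|\Phi|$ for the number of variables plus the number of clauses. By the Cook–Levin theorem, every family of constraints with membership in NP has descriptions of polynomial size. For $\mathrm{AllDifferent}_n$ the obvious description has size $O(n^3)$.

**Lemma 5 (Counter).** *Let $\Phi$ have $m$ variables and describe $C$. Then $|E|$ copies of any counter of length $m$, together with $O(|E||\Phi|)$ linear constraints, decompose $C$. One copy suffices to check $C$.*

**Proof.** Number the variables of $\Phi$ by $1,\dots,m$, regarding $E$ as a subset of $[1..m]$. Associate $p_i^+$ with the literal $\xi_i$ and $p_i^-$ with $\neg\xi_i$. For each $e\in E$ take a copy of the counter and consider for it the inequalities
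$$p_0^++\sum_{\text{literals of }D}p_i^{\pm}\ \ge\ 1\qquad\text{for each clause }D\text{ of }\Phi\wedge\xi_e,\tag{6}$$
$$p_f^+\le T\,b_f\qquad\text{for each }f\in E.\tag{7}$$

Write each of them as $F\le0$, and impose in its place
$$o\ge A(y)+F/\kappa .$$
For large $\kappa$ this constraint is directed. On the solutions of the counter it is equivalent to $F\le0$. Impose also
$$t\le\theta+T(1-b_e)\tag{8}$$
on the copy for $e$, and $\sum_jb_{(i,j)}=1$ for each $i\in[1..n]$.

*No tuple is lost.* Let $x\subseteq G$ be a tuple of $C$ and let $b$ be its indicator vector. For $e\in x$, choose a solution of the copy for $e$ in which $\sigma_0$ is negative and the other signs are those of a model of $\Phi$ that gives $x$. For $e\notin x$, take $\sigma_0$ positive and all other signs negative. In both cases (6)–(8) hold. We obtain a solution of $\mathcal N[G]$. It is a stable box with one point, so it belongs to the limit.

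*All other values are removed.* We first observe the following.

$(*)$ *Suppose that a point of the initial box, with $b\in\{0,1\}^E$ and $t\le\theta$, satisfies the copy for $e$ and the directed forms of (6) and (7). Then $e$ belongs to a tuple of $C$ contained in $\{f\mid b_f=1\}$.*

Indeed, $p_0^+=0$. Set $\xi_i:=1$ iff $p_i^+>0$. By (6) this is a model of $\Phi\wedge\xi_e$. By (7), $\xi_f=1$ implies $b_f=1$.

Now suppose that the limit is nonempty and that $b_e$ has upper bound 1 in it. This bound is attained in (8), so $l_t\le\theta$. By the Corner Note 3, $(*)$ applies to the corner of the limit. Hence $e$ belongs to a tuple of $C$ contained in $G$. The equations on $b$ ensure that in a nonempty limit at least one such $e$ exists.

To check $C$, use one copy, omit the clause $\xi_e$ and replace (8) by $t\le\theta$. □

We now give three counters of size $O(m)$.

**Example 2 (integers).** Take integer variables $t=t_{m+1}$ and $t_i,t_i'$ for $i\in[0..m]$, all with domain $[0,2^{m+1}-1]$. Impose
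$$t_i\ge\frac{t_{i+1}-1}2,\qquad t'_i\ge\frac{t_{i+1}}2,\qquad t_{i+1}\ge t_i+t_i' .$$
These constraints are directed, and they say exactly that $t_i=\lfloor t_{i+1}/2\rfloor$ and $t_i'=\lceil t_{i+1}/2\rceil$. So the forms $p_i^+:=t_i'-t_i$ are the binary digits of $t$, with $p_0^+$ the leading one.

Put $p_i^-:=1-p_i^+$, $\ \theta:=2^m-1$, $\ T:=2^m$ and $o:=t$. For every $i\in[0..m]$ we have $t=t_i+t_i'+t'_{i+1}+\dots+t_m'$. The average of these equations provides the form $A$. □

The next two examples use real variables only, and share some notation. Put $h_i:=2^{m+2-i}$ for $i\in[0..m+2]$. For $t\in[0,2h_0]$ define
$$z_0:=t-h_0,\qquad z_{i+1}:=|z_i|-h_{i+1}.$$
Then $|z_i|\le h_i$. For $i\in[0..m]$ the positive and negative parts of $z_i$ are
$$p_i^\pm:=\tfrac12\,(z_{i+1}+h_{i+1}\pm z_i).\tag{9}$$
With $\theta:=T:=h_0$ they satisfy the second condition of Definition 5.

Given signs $\sigma_0,\dots,\sigma_m$, put $z_{m+1}:=0$ and $z_i:=\sigma_i(z_{i+1}+h_{i+1})$ for $i=m,\dots,0$. By induction, $z_m,\dots,z_0$ are integers with $0<|z_i|<h_i$ and with the prescribed signs. They arise from $t=z_0+h_0$, and then $z_{m+2}=-1$. So the third condition holds as soon as every $t$ with $|z_{m+2}|=1$ extends to a solution.

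**Example 3 (one square).** Take $t\in[0,2h_0]$, $\ o\in[0,4h_0^2]$ and $y_i^\pm\in[-4h_0^2,4h_0^2]$ for $i\in[0..m+2]$. Impose
$$y_0^+\ge4h_0(t-h_0),\qquad y_0^-\ge0,$$
$$y_{i+1}^+\ge y_i^+,\qquad y_{i+1}^+\ge y_i^-,\qquad y_{i+1}^-\ge\tfrac12(y_i^++y_i^-)+h_i^2,$$
$$o\ge\tfrac12(y_{m+2}^++y_{m+2}^-)+2,\qquad o\le t^2 .$$
The last constraint is the only nonlinear one. It is directed, since it reads $t\ge\sqrt o$.

Put $Q_i^\pm:=t^2-(z_i\mp h_i)^2$. Then $Q_0^+=4h_0(t-h_0)$ and $Q_0^-=0$. From $|z_i|=z_{i+1}+h_{i+1}$ and $h_i=2h_{i+1}$ we get
$$\max(Q_i^+,Q_i^-)=t^2-(|z_i|-h_i)^2=Q_{i+1}^+,$$
$$\tfrac12(Q_i^++Q_i^-)+h_i^2=t^2-z_i^2=Q_{i+1}^- .$$
So in every solution $y_i^\pm\ge Q_i^\pm$, and
$$t^2\ \ge\ o\ \ge\ \tfrac12(Q_{m+2}^++Q_{m+2}^-)+2\ =\ t^2+1-z_{m+2}^2\ \ge\ t^2 .$$
Equality holds throughout, so $y^\pm_{m+2}=Q^\pm_{m+2}$. Going down through the averaging constraints we get $y_i^\pm=Q_i^\pm$ for all $i$. Conversely, these values and $o=t^2$ form a solution whenever $|z_{m+2}|=1$.

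On solutions $z_i=(y_i^+-y_i^-)/(4h_i)$, so (9) defines affine forms in $y$. Moreover, the lower bound on $o$ and all the averaging constraints are tight. Substituting them successively, we get for each $i$ an affine expression for $o$ whose coefficients are nonnegative, and positive at $y_i^+$ and $y_i^-$. Their average is $A$. □

**Example 4 (minima).** Take $o=t\in[0,2h_0]$ and $y_i^\pm\in[-h_0,3h_0]$ for $i\in[0..m+2]$. Impose
$$y_0^+\ge2t-h_0,\qquad y_0^-\ge h_0,\qquad t\ge\tfrac12(y_i^++y_i^-),$$
$$y_{i+1}^+\ge y_i^+-h_{i+1},\qquad y_{i+1}^+\ge y_i^--h_{i+1},\qquad y_{i+1}^-\ge\min(y_i^+,y_i^-)+h_{i+1}.$$
By induction $y_i^\pm\ge t\pm z_i$, and the third constraint forces equality. So for each $t$ there is exactly one solution. In it $z_i=(y_i^+-y_i^-)/2$, and $t$ is the average of all the $y_i^\pm$. With the forms (9) this is again a counter. □

The Counter Lemma 5 and Examples 2 and 3 yield the following.

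**Theorem 3 (Universality).** *Let $C$ be described by $\Phi$. Then $C$ is decomposed by a network of size polynomial in $|\Phi|$ that consists of linear constraints on integer variables. Further, $C$ is checked by a network of polynomial size that consists of a single constraint $y\le x^2$ and of linear constraints, in which all variables except the $b_e$ are real.* □

In both networks all numbers are rationals of polynomial bit length, and the networks can be constructed from $\Phi$ in polynomial time.

### 3.3 The Dichotomy

Let $\varphi$ be a continuous real function on a closed, possibly unbounded, interval $J$. Suppose that it is twice continuously differentiable outside finitely many points. A *$\varphi$-network* consists of linear constraints and constraints $y=\varphi(x)$ on real and 0/1 variables.

**Theorem 4 (Dichotomy).**

*(i) If $\varphi$ is monotone and piecewise linear, then every $\varphi$-network that checks $\mathrm{AllDifferent}_n$ has size at least $2^{n^{1/3-o(1)}}$.*

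*(ii) Otherwise every global constraint described by a formula $\Phi$ is decomposed by a $\varphi$-network of size polynomial in $|\Phi|$.*

**Proof.** *(i)* Extend $\varphi$ to $\mathbb R$ by constants, and add $x\in J$ as a unary constraint wherever $y=\varphi(x)$ occurs. The stable boxes do not change. The network is now 3-tame, and its weight is linear in its size. So the Tame Networks Theorem 2 applies.

*(ii)* We use $\varphi$ only in constraints $x'=\varphi(x)$, where $x$ and $x'$ are fresh variables that otherwise occur only in linear constraints. So we may replace $\varphi(x)$ by $\pm\varphi(\pm x)$. The domain of $x'$ is always the image of the domain of $x$. There are two cases.

*Case 1: $\varphi''$ is nonzero somewhere.* Then at some interior point $x_0$ both $\varphi'$ and $\varphi''$ are nonzero. After changing signs we may assume that $\alpha:=\varphi'(x_0)$ and $\beta:=\varphi''(x_0)/2$ are positive.

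Take the decomposition obtained from Example 3. For some $\gamma>0$, statement $(*)$ remains true when $o\le t^2$ is relaxed to $o\le t^2+\gamma$. Otherwise counterexamples for $\gamma\to0$ would accumulate at a counterexample to $(*)$, since the domains are compact, the constraints are closed, and there are finitely many choices of $e$ and $b$.

By Taylor's theorem there is $\varepsilon>0$ such that $\varphi$ is increasing on $[x_0,x_0+2h_0\varepsilon]$ and
$$\big|\varphi(x_0+\varepsilon t)-\varphi(x_0)-\alpha\varepsilon t-\beta\varepsilon^2t^2\big|\le\beta\varepsilon^2\gamma/2\qquad\text{for }t\in[0,2h_0].$$
In each copy take $x\in[x_0,x_0+2h_0\varepsilon]$ and replace $o\le t^2$ by
$$x\le x_0+\varepsilon t,\qquad x'=\varphi(x),\qquad x'\ge\varphi(x_0)+\alpha\varepsilon t+\beta\varepsilon^2(o-\gamma/2).$$

Every solution of the old network extends to the new one, by putting $x:=x_0+\varepsilon t$. So no tuple is lost.

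The first and the third of the new constraints are directed. In a nonempty stable box we also have $l_{x'}\le\varphi(l_x)$, since $l_x$ is attained in the second. Hence
$$\varphi(x_0)+\alpha\varepsilon l_t+\beta\varepsilon^2(l_o-\gamma/2)\ \le\ l_{x'}\ \le\ \varphi(l_x)\ \le\ \varphi(x_0+\varepsilon l_t).$$
It follows that $l_o\le l_t^2+\gamma$. So the relaxed form of $(*)$ applies to the corner, and the proof of the Counter Lemma 5 goes through.

*Case 2: $\varphi$ is piecewise linear but not monotone.* Then two of its pieces have slopes of opposite signs and are separated by at most a constant stretch. After changing signs there are $\alpha,\beta,\sigma>0$ and $x_0\le x_1$ such that on $[x_0-\sigma,x_1+\sigma]$
$$\varphi(x)=\varphi(x_0)+\max\big(\alpha(x_0-x),\,0,\,\beta(x-x_1)\big).$$

Take the decomposition obtained from Example 4. Up to a shift of one variable, each of its nonlinear constraints has the form $q\ge\min(q_1,q_2)$. Let $R$ bound $|q_1|$ and $|q_2|$ on their domains, and choose $\varepsilon>0$ with $2\varepsilon R\le\sigma\min(\alpha,\beta)$. Take $x\in[x_0-\sigma,x_1+\sigma]$ and replace the constraint by
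$$\alpha(x_0-x)\le\varepsilon(R-q_1),\qquad\beta(x-x_1)\le\varepsilon(R-q_2),$$
$$x'=\varphi(x),\qquad x'\ge\varphi(x_0)+\varepsilon(R-q).$$

Every solution of the old constraint extends. Choose $x$ so that the first inequality is tight if $q_1\le q_2$, and so that the second is tight otherwise.

In a nonempty stable box, $l_x$ is attained in the first constraint, $u_x$ in the second and $u_{x'}$ in the third. Therefore
$$u_{x'}\le\varphi(x_0)+\varepsilon\big(R-\min(l_{q_1},l_{q_2})\big).$$
Since $l_q$ is attained in the fourth constraint, $l_q\ge\min(l_{q_1},l_{q_2})$. So the corner satisfies the old constraint, and again the proof of the Counter Lemma 5 goes through. □

Thus $\max(0,x)$ and saturation functions fall under (i), while $|x|$, $x^2$, $\exp x$ and $\sin x$ fall under (ii).

## 4 Concluding Remarks

### 4.1 Related Work

The view of propagation as the limit of a chaotic iteration on a product of partial orders is that of Apt [3]. Our notion of decomposition follows Bessiere, Katsirelos, Narodytska and Walsh [7]. Their lower bound unrolls unit propagation into a circuit, which is possible because each variable changes only once. Networks of clauses are tame, so Theorem 2 extends their result to a setting in which this unrolling gives no bound.

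Bordeaux, Katsirelos, Narodytska and Vardi [8] proved that it is NP-complete to decide whether bounds propagation on integer linear inequalities has a nonempty fixpoint. They also studied squaring and maximum on integers. This is the closest precursor of Theorem 3. A hardness reduction, however, may build a new network for each instance, whereas a decomposition is a single network that receives the instance only through the removal of values. The difference matters: unit propagation is P-complete and yet cannot decompose AllDifferent in polynomial size.

The Corner Note 3 is the familiar property of max-closed constraints of Jeavons and Cooper [13], and is also used in [8]. The folding in Examples 3 and 4, and its connection with the parabola, resemble constructions of Ben-Tal and Nemirovski [5] and Yarotsky [21]. Pardalos and Vavasis [15] showed that one nonconvex square makes linear optimization NP-hard.

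Subsection 2.2 adapts known tools. The approximation method is due to Razborov [18], with refinements by Alon and Boppana [1]. Lower bounds for monotone circuits with real gates were obtained by Pudlák [16] and by Haken and Cook [11]. The colouring argument in the Cover Lemma 2 comes from Cavalar, Göös, Riazanov, Sofronova and Sokolov [9], who proved the bound $2^{n^{1/3-o(1)}}$ for monotone Boolean circuits for matching. We need it for arbitrary small graphs, because we consider unions of matchings. The Core Note 2 is a standard argument; see [2] and Garg, Göös, Kamath and Sokolov [10]. A simultaneous deletion like that in the Cleaning Lemma 4 is used by Sheshadri [20]. The new ingredients of Section 2 are the Extrapolation Lemma 1 and the resulting self-correction, which remove all dependence on the length of the computation.

Hertrich and Stargalla [12] proved exponential bounds for acyclic circuits of maxima, sums and positive multiples that compute the exact weight of an optimal assignment. Theorem 1 allows cycles and concerns only the existence of a matching. Sheshadri [20] proved lower bounds for circuits built from monotone linear programs, in the sense of de Oliveira Oliveira and Pudlák [14], with the bit length of the data charged. Bounds for that model cannot give ours, since bipartite matching has a small monotone linear program.

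### 4.2 Counting the Steps

In the decompositions of Theorem 3 each reduction function is cheap, but the iteration takes exponentially many steps. This cannot be avoided. If steps are charged as well as size, the conclusion expected in [7] holds for all primitives of bounded arity. Here the ordinary approximation method suffices.

**Note 4.** *Suppose that a network of size $S$, with arbitrary constraints on at most $k$ variables, checks $\mathrm{AllDifferent}_n$. Suppose that for every graph without a matching some sequence of at most $\tau$ reductions yields the empty box. Then $\log(S\tau)=\Omega(n^{1/3}/(k\log^{5/3}n))$.*

**Proof.** By monotonicity, $\tau$ rounds of all the reduction functions in a fixed order also yield the empty box. Record $l_x$ and $-u_x$ after each reduction that involves $x$, with the value $\infty$ for an empty interval. This gives an acyclic circuit of $M=O(S\tau)$ monotonic gates of fan-in $2k$. Its inputs indicate the absent edges, and its output is 1 on graphs without a matching and 0 on the others.

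Choose the parameters as in Theorem 1 and suppose that $r\le n/108$. Going through the gates in order, apply each gate to the approximations of its arguments, and replace the result $f$ by $f^*$. Let $a$ be the approximation of the output.

By Lemma 3(iii), some matching $\pi$ satisfies $a(\emptyset)=a(\pi)\le0$. By Lemma 3(ii), some graph $X$ without a matching satisfies $a(X)\ge1$. But $a$ is antitone, a contradiction. □

This argument applies to every acyclic circuit of monotonic real gates of bounded fan-in. Together with Theorem 3 it shows that decompositions over bounds can be exponentially smaller than monotone arithmetic circuits, contrary to the equivalence conjectured in [7].

### 4.3 Assessment and Future Work

Slow convergence occurs on both sides of the dichotomy. With integer rounding, a curved function or a fold, it can perform an exhaustive search. With convex constraints, small discrete domains and monotone piecewise linear functions, it cannot replace a matching algorithm, however long it runs.

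Several questions remain. We made no attempt to improve the exponent $1/3$, which is inherited from the sunflower estimate. The Dichotomy Theorem 4 classifies primitives given by functions of one argument, and a classification of arbitrary semialgebraic relations is open. Finally, we bounded the power of tame networks without characterizing it. We do not know whether every tame network can be replaced by one of polynomially larger weight that detects failure within polynomially many steps.
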